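# On the Number of Cut Points Needed to Discretize a Continuous-Valued Attribute with Noisy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fayyad and Irani proved that a cut point of minimum class entropy lies on a class boundary. When the class labels are noisy, however, a constant fraction of all cut points are boundaries. We show that, for $N$ examples in $k$ classes and any fixed positive level of independent label noise, the search can be confined to a subset of the boundary points of expected size $O(N^{1-(2/3)^{k-1}})$. The class probabilities may otherwise depend on the attribute in any way, and the same subset serves every concave impurity measure. For every $k$, a matching construction shows that no candidate set serving all these measures can improve the bound by more than a constant factor. For three or more classes, the bound extends to partitions into any fixed number of intervals.

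**Keywords.** Decision trees, discretization, entropy minimization, boundary points, label noise, convex hull

## 1. Introduction

A decision tree learner usually handles a numerical attribute by comparing it with a threshold. To choose the threshold, it sorts the examples and scores candidate cuts with an impurity measure such as class entropy. It is natural to ask how many of these cuts have any prospect of being chosen.

Fayyad and Irani (1992) showed that an entropy-minimizing cut is always a *boundary point*, that is, it separates neighboring examples of different classes. This removes most candidates when the sorted examples form long runs of one class. Noise breaks up such runs, and the saving is then only a constant factor.

In this paper we determine how far the candidate set can be reduced for noisy data. Put

$$\alpha_k=1-\left(\tfrac23\right)^{k-1},$$

so that $\alpha_k=\frac13,\frac59,\frac{19}{27},\frac{65}{81}$ for $k=2,3,4,5$. We obtain:

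- a bound of $O(N^{\alpha_k})$ on the expected number of cuts that must be evaluated, in place of order $N$ boundary points,
- a lower bound of the same order for any rule that is valid for all concave impurity measures, and
- for $k\ge3$, a bound of $O(N^{q\alpha_k})$ on the expected number of candidate partitions with $q$ cuts, in place of order $N^q$.

Section 2 sets out the criterion and the data model, and Section 3 reviews the known candidate sets. The main theorem is stated and proved in Section 4. Section 5 shows that it is sharp.

## 2. The criterion and the data model

Let $S$ consist of $N$ examples sorted by an attribute $A$, with classes $y_1,\dots,y_N\in\{1,\dots,k\}$, where $k\geq2$. We identify a threshold with the number $t$ of examples below it. Thus $t$, with $0<t<N$, is a *cut point* if examples $t$ and $t+1$ have different values of $A$. It is a *boundary point* unless all examples having these two values belong to one class. Let $\Pi$ consist of the cut points together with $0$ and $N$.

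Write $e_1,\dots,e_k$ for the unit vectors of $\mathbb R^k$. The class counts to the left of $t$ form the vector

$$P_t=e_{y_1}+\dots+e_{y_t}.$$

**Definition 1:** An *impurity measure* is a concave function $\varphi$ on the probability vectors in $\mathbb R^k$. For a nonnegative vector $x$, put $\Phi(x)=\|x\|_1\,\varphi(x/\|x\|_1)$, with $\Phi(0)=0$. The impurity of the partition induced by $t$ is

$$E_\varphi(t)=\frac{\Phi(P_t)+\Phi(P_N-P_t)}{N}. \tag{1}$$

The *gain* of $t$ is $E_\varphi(0)-E_\varphi(t)$.

For the Shannon entropy, (1) is the measure $E(A,T;S)$ of Fayyad and Irani. Both the entropy and the Gini index are strictly concave.

**Definition 2:** Let $\eta>0$. A random set $S$ is *$\eta$-noisy* if its attribute values are fixed, its classes $y_u$ are independent, and $\Pr(y_u=c)\ge\eta$ for every example $u$ and class $c$. We write $p_u$ for the distribution of $y_u$.

No smoothness or monotonicity is required of $p_u$ as a function of $u$. For example, one may start from an arbitrary labeling and replace each label independently, with probability $k\eta$, by a uniformly random class. Independent sampling from a population with $\Pr(\text{class }c\mid A)\ge\eta$ is also covered, by conditioning on the attribute values.

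Constants denoted by $C$, and constants implied by $O(\cdot)$, depend only on $k$ and $\eta$ unless we say otherwise. They may change from line to line.

## 3. Discussion of the known candidate sets

Elomaa and Rousu (1999) extended the boundary point theorem to several intervals and to other evaluation functions. They later replaced boundary points by *segment borders*, where the class proportions of adjacent attribute values differ (Elomaa & Rousu, 2000, 2002). When the attribute values are distinct, the two notions coincide. In an $\eta$-noisy set their expected number is then at least

$$(k-1)\,\eta\,(N-1), \tag{2}$$

since $y_{u+1}\ne y_u$ with probability at least $(k-1)\eta$.

A smaller set comes from the fact that a concave function on a polytope attains its minimum at a vertex. Fukuda, et al. (1996) applied this principle to entropy and class counts. In change point detection, Tatti (2019) uses it for binary sequences, and Pishchagina, et al. (2023) use it for multivariate exponential families. It is therefore known that only vertices of the convex hull of the points $P_t$ need be considered. The difficulty lies in counting them.

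With two classes there are $O(N^{2/3})$ vertices, by the bound of Jarník (1926) for convex lattice polygons; see Rossellini, et al. (2026) for the corresponding count in binary isotonic regression. The higher-dimensional bound of Andrews (1963) gives $O(N^{k(k-1)/(k+1)})$, which says nothing when $k\ge3$. For independent, identically distributed continuous observations, the expected number of vertices is polylogarithmic (Kabluchko, et al., 2017; Pishchagina, et al., 2023). That setting corresponds to an attribute carrying no information about the class. Bounds for independently perturbed points (Devillers, et al., 2016) do not apply here, because the noise in $P_t$ accumulates along the sequence.

The exponent $\alpha_2=1/3$ is familiar from monotone regression (Meyer & Woodroofe, 2000), and we do not claim it as new. Our contribution is the order of growth for every $k\ge3$, which to our knowledge has not been determined before.

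A rough argument suggests the answer. A vertex maximizes $w\cdot P_t$ for some direction $w$. Across $\tau$ examples, noise moves this score by about $\sqrt\tau$. Hence two vertices $\tau$ apart should usually require directions that differ by about $\tau^{-1/2}$ or more. Fixing one coordinate of $w$ at random should then retain a fraction $\tau^{-1/2}$ of the vertices, and increase their spacing from $\tau$ to $\tau^{3/2}$. After $k-1$ such steps a single direction remains, which suggests $\tau^{(3/2)^{k-1}}\approx N$. The next section gives a proof.

## 4. Optimal cut points are extreme, and extreme points are few

**Definition 3:** A cut point $t$ is an *extreme point* if $P_t$ is a vertex of the convex hull of $\{P_s:s\in\Pi\}$.

**Theorem 1.**

*(i) Every extreme point is a boundary point.*

*(ii) Suppose that some cut point has positive gain under $\varphi$. Then some cut point minimizing $E_\varphi$ is extreme. If $\varphi$ is strictly concave, as the entropy is, every minimizing cut point is extreme.*

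*(iii) If $S$ is $\eta$-noisy, the expected number of extreme points is at most $C\,N^{1-(2/3)^{k-1}}$.*

Parts (i) and (ii) express the known hull principle, and part (iii) is the main result. Gains are nonnegative by concavity, so in the case excluded from (ii) all cuts are equally good.

**Proof of (i) and (ii).** If $t$ is not a boundary point, then $P_t$ lies strictly between the points belonging to its two neighbors in $\Pi$, on a line parallel to an axis. This proves (i).

The function $P\mapsto\Phi(P)+\Phi(P_N-P)$ is concave on the hull. Let $t$ be a minimizer, and write $P_t$ as a convex combination of vertices $P_s$ with positive coefficients. Every such $s$ is also a minimizer. It has positive gain, so $s\ne0,N$, and $s$ is extreme.

If $\varphi$ is strictly concave, equality in Jensen's inequality forces $P_s=\lambda P_t$ and $P_N-P_s=\mu(P_N-P_t)$ for some scalars $\lambda,\mu$. Positive gain implies that $P_t$ and $P_N-P_t$ are linearly independent. Adding the two equations gives $\lambda=\mu=1$, so $s=t$. □

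**Proof of (iii).** We fix the coordinates of the direction $w$ one at a time. Two of the ingredients have well-known precedents. Near ties between competing solutions are shown to be unlikely, as in smoothed analysis (Beier & Vöcking, 2006), and a length is measured by averaging over slices, as in Crofton's formula.

*Directions.* An extreme point $t$ is the unique maximizer over $\Pi$ of $w\cdot P_s$ for some $w$. Comparison with $s=0$ and $s=N$ shows that $w$ has a positive and a negative coordinate. Scale $w$ so that its largest and smallest coordinates differ by $1$. It then belongs to one of the $k(k-1)$ sets

$$W_{ab}=\{w\in[-1,1]^k:\ w_a-w_b=1\},\qquad a\ne b.$$

The set $W_{ab}$ is a box parametrized by the $k-1$ coordinates $w_c$ with $c\ne a$. A *$d$-slice* is a nonempty subset of some $W_{ab}$ obtained by fixing all but $d$ of these coordinates. The remaining $d$ coordinates are *free*.

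*Blocks.* To avoid end effects, extend $y_u$ to all integers $u$ by independent uniform classes. The set $\Pi$ is unchanged. Throughout, $\tau$ is a power of two, and a *$\tau$-block* is the set of integers in $(j\tau,(j+1)\tau]$ for some integer $j$. For a set $I$ of integers and a set $W$ of directions, define the deficits

$$D_w(I)=\max_{s\in\Pi}w\cdot P_s-\max_{t\in\Pi\cap I}w\cdot P_t,\qquad D_W(I)=\min_{w\in W}D_w(I).$$

A deficit is infinite if $\Pi\cap I$ or $W$ is empty. For a slice $W$, call a block $I$ *occupied* if $D_W(I)=0$. Put

$$n_W(\tau,x)=\sum_{\tau\text{-blocks }I}\Pr\big(D_W(I)\le x\sqrt\tau\big),\qquad v_W(\tau)=n_W(\tau,0).$$

Thus $v_W(\tau)$ is the expected number of occupied $\tau$-blocks. It is nonincreasing in $\tau$, and $v_W(1)\le\tau\,v_W(\tau)$. We shall prove that

$$v_W(1)\le C\,N^{1-(2/3)^d}\quad\text{for every $d$-slice }W. \tag{3}$$

Taking $d=k-1$ and summing over the sets $W_{ab}$ then gives (iii).

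*Sums over a block.* For fixed $w\in W_{ab}$, the variables $\zeta_u=w\cdot(e_{y_u}-p_u)$ are independent and centered. They satisfy $|\zeta_u|\le2$, and $\operatorname{Var}\zeta_u\ge\eta/2$ because $w_a-w_b=1$. Let $\Sigma$ be their sum over a $\tau$-block. By the Berry–Esseen theorem (Petrov, 1995), the distribution function of $\Sigma$ is within $C/\sqrt\tau$ of that of a centered normal variable with variance at least $\eta\tau/2$. This has two consequences, both uniform in $w$.

- **(A)** The probability that $\Sigma$ lies in a given interval of length $\ell$ is at most $C(1+\ell)/\sqrt\tau$.
- **(B)** For each constant $K$, the probabilities of $\Sigma>K\sqrt\tau$ and of $\Sigma<-K\sqrt\tau$ are bounded below by a positive constant once $\tau$ is large enough. Both the bound and the threshold on $\tau$ depend only on $K,k,\eta$.

*Averaging a window.* Let $J$ be a union of at most five consecutive $\tau$-blocks. Replace $e_{y_u}$ by its mean $p_u$ for each $u\in J$, and denote the resulting points and deficits by $\bar P_t$, $\bar D_w$ and $\bar D_W$. These depend only on the classes outside $J$. Let

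$$X=\tau^{-1/2}\max_{J'}\Big\|\sum_{u\in J'}(e_{y_u}-p_u)\Big\|_1,$$

where $J'$ ranges over the subintervals of $J$. The variable $X$ depends only on the classes inside $J$.

Hoeffding's (1963) maximal inequality says that the partial sums of $m$ independent centered Bernoulli variables reach $\lambda$ in absolute value with probability at most $2e^{-2\lambda^2/m}$. Applying it to each class gives

$$\Pr(X\ge x)\le2k\,e^{-x^2/(10k^2)}. \tag{4}$$

Averaging changes every difference $P_s-P_t$ by at most $X\sqrt\tau$ in the norm $\|\cdot\|_1$. Therefore, whenever $I$ meets $\Pi$,

$$|D_w(I)-\bar D_w(I)|\le X\sqrt\tau\quad\text{for all }w\in[-1,1]^k. \tag{5}$$

By (4), we can fix a constant $x_1$ with $\Pr(X\le x_1)\ge1/2$. Independence and (5) then give

$$\Pr\big(\bar D_W(I)\le x\sqrt\tau\big)\le2\Pr\big(D_W(I)\le(x+x_1)\sqrt\tau\big). \tag{6}$$

The first lemma shows that nearly occupied blocks are not much more numerous than occupied ones.

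**Lemma 1.** *There is a constant $\tau_1$ such that, for every slice $W$, every $\tau\ge\tau_1$ and every $x\ge1$,*

$$n_W(\tau,x)\le C\,x^2\,v_W(\tau).$$

**Proof.** Let $n^*(\tau)=\sup_{\tau'\ge\tau}n_W(\tau',1)$, which is at most $N+1$. Choose a power of two $z\in[x,2x)$. A $\tau$-block with deficit at most $x\sqrt\tau$ lies in a $z^2\tau$-block with deficit at most $\sqrt{z^2\tau}$. Hence

$$n_W(\tau,x)\le4x^2\,n^*(\tau). \tag{7}$$

It remains to show that $n^*(\tau)\le C\,v_W(\tau)$.

Given a $\tau$-block $I$, average the window $J$ formed by $I$ and its two neighbors. For any positive integer $x_0$, (5) and independence give

$$\Pr\big(D_W(I)\le\sqrt\tau\big)\le\Pr\big(\bar D_W(I)\le(x_0+1)\sqrt\tau\big)+\sum_{j\ge x_0}\Pr(X>j)\,\Pr\big(\bar D_W(I)\le(j+2)\sqrt\tau\big). \tag{8}$$

By (4), (6) and (7), the last term, summed over all $I$, is at most

$$16k\,n^*(\tau)\sum_{j\ge x_0}(j+2+x_1)^2e^{-j^2/(10k^2)}.$$

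Fix the constant $x_0$ so that this is at most $n^*(\tau)/2$.

Now condition on the classes outside $J$, and suppose that $\bar D_W(I)\le(x_0+1)\sqrt\tau$. Choose $w\in W$ and $t\in\Pi\cap I$, depending only on those classes, such that

$$w\cdot(\bar P_t-\bar P_s)\ge-(x_0+1)\sqrt\tau\quad\text{for all }s\in\Pi.$$

Put $K=x_0+x_1+1$ and consider three events:

- the sum of the $\zeta_u$ over the left neighbor of $I$ exceeds $K\sqrt\tau$;
- their sum over the right neighbor is less than $-K\sqrt\tau$;
- their sum over every subinterval of $I$ is at most $x_1\sqrt\tau$ in absolute value.

These events are independent, and the third has probability at least $1/2$. By (B), all three occur with probability at least $1/C$, provided that $\tau$ is at least some constant $\tau_1$.

When they occur, every $s\in\Pi\setminus J$ satisfies

$$w\cdot(P_t-P_s)>\big(-(x_0+1)+K-x_1\big)\sqrt\tau=0.$$

One of the three blocks of $J$ is then occupied. Each block belongs to three such windows, so the first term on the right of (8), summed over $I$, is at most $C\,v_W(\tau)$.

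We have shown that $n_W(\tau,1)\le C\,v_W(\tau)+n^*(\tau)/2$ for all $\tau\ge\tau_1$. The right side is nonincreasing in $\tau$, so it also bounds $n^*(\tau)$. Thus $n^*(\tau)\le2C\,v_W(\tau)$. □

The second lemma lowers the dimension. Call two $\tau$-blocks a *close pair* if one, two or three blocks lie between them. Let $\pi_W(\tau)$ be the expected number of close pairs in which both blocks are occupied. Let $M_d$ be the supremum of $v_W(1)$ over all $d$-slices, and put $M_{-1}=0$.

**Lemma 2.** *For every $d$-slice $W$ and every $\tau\ge\tau_1$,*

$$\pi_W(\tau)\le C\,\tau^{-1/4}\,v_W(\tau)+C\,\tau^{1/4}\sqrt{M_{d-1}\,v_W(\tau)}.$$

**Proof.** Take a close pair $I,I'$, both meeting $\Pi$, with $I$ on the left. Average the window $J$ that extends from $I$ to $I'$ inclusive, and condition on the classes outside $J$. For integers $x\ge1$, define

$$U_x=\{w\in W:\ \bar D_w(J)\le x\sqrt\tau\},\qquad\theta_x=\min\big(\operatorname{diam}U_x,\ \tau^{-1/2}\big).$$

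Diameters are taken in the maximum norm, and the empty set has diameter $0$. Under the conditioning, $U_x$ is a fixed compact set.

We first bound the conditional probability that both blocks are occupied. Let

$$\Delta(w)=\max_{t'\in\Pi\cap I'}\ \min_{t\in\Pi\cap I}\ w\cdot(P_{t'}-P_t).$$

Since $\|P_{t'}-P_t\|_1\le5\tau$, the function $\Delta$ is $5\tau$-Lipschitz in the maximum norm.

Suppose that $D_w(I)=D_{w'}(I')=0$ for some $w,w'\in W$, and that $x-1\le X<x$. Then $\Delta(w)\le0\le\Delta(w')$, and $w,w'\in U_x$ by (5). Consequently a point $w^0\in U_x$, chosen in advance from the classes outside $J$, satisfies

$$|\Delta(w^0)|\le5\tau\operatorname{diam}U_x. \tag{9}$$

Now $\Delta(w^0)$ is the sum of $w^0\cdot e_{y_u}$ over the block following $I$, plus a quantity independent of that block. By (A), and because probabilities are at most $1$, the event (9) has probability at most $C(\tau^{-1/2}+\tau^{1/2}\theta_x)$.

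The probability of an intersection of two events is at most the geometric mean of their probabilities. Apply this to (9) and the event $X\ge x-1$, and use (4). The conditional probability that both blocks are occupied is then at most

$$C\sum_{x\ge1}e^{-(x-1)^2/(20k^2)}\,\mathbf 1[U_x\ne\emptyset]\,\big(\tau^{-1/2}+\tau^{1/2}\theta_x\big)^{1/2}.$$

Take expectations, sum over the close pairs, and apply the Cauchy–Schwarz inequality. This gives

$$\pi_W(\tau)\le C\sum_{x\ge1}e^{-(x-1)^2/(20k^2)}\Big(\tau^{-1/4}Y_x+\tau^{1/4}\sqrt{Y_xZ_x}\Big), \tag{10}$$

where

$$Y_x=\sum_{\text{pairs}}\Pr(U_x\ne\emptyset),\qquad Z_x=\sum_{\text{pairs}}\mathbb E\,\theta_x.$$

Each block lies in at most twelve of the windows $J$. So (6) and Lemma 1 imply that, for every slice $W'$,

$$\sum_{\text{pairs}}\Pr\big(\bar D_{W'}(J)\le x\sqrt\tau\big)\le C\,x^2\,v_{W'}(\tau). \tag{11}$$

In particular, $Y_x\le Cx^2v_W(\tau)$.

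It remains to bound $Z_x$, which is zero if $d=0$. Suppose that $\theta_x>0$, and let $w,w'\in U_x$ realize the diameter. Let $t$ and $t'$ maximize $w\cdot\bar P_s$ and $w'\cdot\bar P_s$, respectively, over $s\in\Pi\cap J$. Consider

$$w^\lambda=(1-\lambda)w+\lambda w',\qquad0\le\lambda\le\theta_x/\|w'-w\|_\infty.$$

Note that $\lambda\le1$ and $w\cdot(\bar P_{t'}-\bar P_t)\le0$. For every $s\in\Pi$ we therefore have

$$\begin{aligned}
w^\lambda\cdot(\bar P_s-\bar P_t)
&=(1-\lambda)\,w\cdot(\bar P_s-\bar P_t)+\lambda\,w'\cdot(\bar P_s-\bar P_{t'})+\lambda\,w'\cdot(\bar P_{t'}-\bar P_t)\\
&\le x\sqrt\tau+\lambda\,(w'-w)\cdot(\bar P_{t'}-\bar P_t)\\
&\le x\sqrt\tau+5\tau\theta_x\ \le\ (x+5)\sqrt\tau.
\end{aligned}$$

Thus $U_{x+5}$ contains a segment of length $\theta_x$. Since $w_a$ and $w_b$ move together, some free coordinate sweeps an interval of length $\theta_x$ along this segment. Writing $W_{c,r}=\{w\in W:w_c=r\}$, we obtain

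$$\theta_x\le\sum_{c\text{ free}}\int_{-1}^{1}\mathbf 1\big[\bar D_{W_{c,r}}(J)\le(x+5)\sqrt\tau\big]\,dr.$$

Each $W_{c,r}$ is empty or a $(d-1)$-slice, so (11) gives $Z_x\le Cx^2M_{d-1}$. Substituting the bounds on $Y_x$ and $Z_x$ in (10) leaves a convergent series in $x$, and the lemma follows. □

*Completion of the proof of (iii).* Let $W$ be a $d$-slice, and let $\tau_0\ge\tau_1$ be a power of two, to be fixed below. Consider the positions in $\Pi$ that maximize $w\cdot P_t$ for some $w\in W$. Select the first of them, and then repeatedly select the first one lying at least $2\tau_0$ beyond the previous selection. The number of occupied $\tau_0$-blocks is at most three times the number selected.

Each gap between consecutive selections lies in $[2\tau,4\tau)$ for one power of two $\tau\ge\tau_0$. Its ends lie in a close pair of occupied $\tau$-blocks, and different gaps give different pairs. For any real $\sigma\ge1$, at most $N/\sigma$ gaps have $\tau>\sigma$. With $v=v_W(\tau_0)$, Lemma 2 and the summation of two geometric series give

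$$v\le3\Big(1+\frac N\sigma+\sum_{\tau_0\le\tau\le\sigma}\pi_W(\tau)\Big)\le3+\frac{3N}\sigma+C\tau_0^{-1/4}\,v+C\sigma^{1/4}\sqrt{M_{d-1}\,v}.$$

Here $C$ does not depend on $\tau_0$, so we may fix $\tau_0$ with $C\tau_0^{-1/4}\le1/2$. The last term is at most $v/4+C^2\sqrt\sigma\,M_{d-1}$. Solving for $v$ and using $v_W(1)\le\tau_0v$, we find that

$$M_d\le C\Big(1+\frac N\sigma+\sqrt\sigma\,M_{d-1}\Big).$$

Take $\sigma=N^{(2/3)^d}$. For $d=0$ this gives $M_0\le C$. For $d\ge1$, the bound $M_{d-1}\le CN^{1-(2/3)^{d-1}}$ makes every term $O(N^{1-(2/3)^d})$. This proves (3) by induction, and with it Theorem 1. □

**Corollary 1.** *For an $\eta$-noisy set, a minimum-entropy cut can be found with an expected $O(N^{\alpha_k})$ evaluations of the entropy. If the attribute values are distinct, the expected number of boundary points exceeds this by a factor of at least $N^{(2/3)^{k-1}}/C$.*

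**Proof.** Evaluate the extreme points and take the best. If there are none, every cut has zero gain and any may be taken. The bounds follow from Theorem 1 and (2). □

### 4.1. Partitions into several intervals

A *$q$-split* is a sequence $t_1\le\dots\le t_q$ in $\Pi$. It divides the range into at most $q+1$ nonempty intervals. With $t_0=0$ and $t_{q+1}=N$, its impurity is

$$\frac1N\sum_{i=0}^{q}\Phi(P_{t_{i+1}}-P_{t_i}).$$

This is a concave function of the point $(P_{t_1},\dots,P_{t_q})\in\mathbb R^{kq}$. Call the split *extreme* if this point is a vertex of the hull of all such points. For every impurity measure, some optimal $q$-split is extreme.

**Corollary 2.** *Let $k\ge3$. The expected number of extreme $q$-splits of an $\eta$-noisy set is at most $C_qN^{q\alpha_k}$, where $C_q$ depends only on $q$, $k$ and $\eta$.*

**Proof.** For an interval $I$ of integers, let $V_q(I)$ be the number of vertices of the hull formed by the $q$-splits with all entries in $I$. Put $V_0(I)=1$. Let $f_q(r)$ be the largest value of $\mathbb E\,V_q(I)$ over intervals of $2^r$ integers. Then $f_q(0)\le1$. Theorem 1, applied to the examples between the first and last elements of $\Pi\cap I$, gives $f_1(r)\le C\,2^{\alpha_kr}$.

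Divide $I$ into halves $I'$ and $I''$. If a split gives a vertex for $I$, then its entries in $I'$ give a vertex for $I'$. Otherwise we could write that part as a convex combination of other splits in $I'$ and append the remaining entries to each. The same holds for $I''$. Therefore

$$V_q(I)\le\sum_{j=0}^{q}V_j(I')\,V_{q-j}(I'').$$

Vertex counts are unchanged by translation, so the two factors depend on disjoint sets of examples and are independent. For $q\ge2$, induction on $q$ now gives

$$f_q(r)\le2f_q(r-1)+C_q\,2^{q\alpha_kr}.$$

Since $q\alpha_k\ge10/9>1$, it follows that $f_q(r)\le C_q'\,2^{q\alpha_kr}$. Finally, take the least $r$ with $2^r\ge N+1$. □

### 4.2. The effect on efficiency

Like Fayyad and Irani, we measure effort by the number of candidates evaluated. The extreme points are found from the class counts alone, and one computation serves every impurity measure. This takes $O(N\log N)$ operations for $k\le3$ (Preparata & Hong, 1977), and one linear program per cut point in general. We report no experiments, and we do not claim that building the hull is faster than a single scan with a single measure.

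Parts (i) and (ii) of Theorem 1 hold at every node of a tree. Part (iii) requires independent classes. It applies to the full training set and to subsets chosen without reference to their labels.

## 5. The bound cannot be improved

Call a cut point *indispensable* if it is the unique minimizer of $E_\varphi$ for some strictly concave $\varphi$. A candidate set that is computed from the data and serves every impurity measure must contain all indispensable points.

**Theorem 2.** *Let $k\ge2$ and $0<\eta<1/k$. For every sufficiently large $N$ there is an $\eta$-noisy set of $N$ examples in which the expected number of indispensable extreme points is at least $N^{\alpha_k}/C$. It can be obtained from a fixed labeling by replacing each label independently, with probability $k\eta$, by a uniformly random class.*

**Proof.** We balance a parabola against square-root noise, as in cube root asymptotics (Kim & Pollard, 1990), but do so at $k-1$ scales at once.

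*The construction.* Take distinct attribute values. Put $d=k-1$, $\rho=1/(100d)$ and $\kappa=(1/k-\eta)/(3d)$. For a large constant $\Lambda$, fixed below, define

$$L_i=\Lambda\,(N/\Lambda)^{(2/3)^{d-i}},\qquad0\le i\le d.$$

Then $L_0<\dots<L_d=N$ and $L_{i-1}^3=\Lambda L_i^2$. For $1\le i<d$, let $\xi_i(t)$ be the distance from $t$ to the nearest integer multiple of $L_i$. Let $\xi_d(t)=t$, and put

$$h(t)=-\sum_{i=1}^{d}\frac{\xi_i(t)^2}{L_i}.$$

On $[0,N]$, each $\xi_i$ is $1$-Lipschitz and $h$ is $2d$-Lipschitz. Define target class counts $m(t)\in\mathbb R^k$ by

$$m_i(t)=\frac tk+\kappa\,\xi_i(t)\ \ (i<d),\qquad m_d(t)=\frac tk+\kappa\,h(t),\qquad m_k(t)=t-\sum_{i\le d}m_i(t).$$

We have $m(0)=0$. The coordinates of $m(u)-m(u-1)$ sum to $1$ and lie within $3d\kappa$ of $1/k$, so each is at least $\eta$. We may therefore write

$$m(u)-m(u-1)=\eta\mathbf 1+(1-k\eta)\,g_u,$$

where $\mathbf 1$ is the all-ones vector and $g_u$ is a probability vector.

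Choose fixed labels $c_u$ by the usual greedy rounding. Starting from $\delta_0=0$, let $c_u$ index a largest coordinate of $\delta_{u-1}+g_u$, and put $\delta_u=\delta_{u-1}+g_u-e_{c_u}$. That largest coordinate is positive, so all coordinates of $\delta_u$ stay above $-1$. They sum to zero, so they also stay below $k$.

After the random replacement of labels, $p_u=\eta\mathbf 1+(1-k\eta)e_{c_u}$. The set is $\eta$-noisy, and

$$\mathbb E\,P_t=m(t)-(1-k\eta)\delta_t=m(t)+O(1).$$

*A score for each good position.* Call an integer $z\in[N/4,3N/4]$ *good* if, for each $1\le i<d$, it is at distance at least $\rho L_i$ from every multiple of $L_i/2$. For large $N$, each $i$ excludes at most $(3N/L_i)(3\rho L_i)=9\rho N$ integers. Hence at least $N/3$ integers are good.

For a good $z$, define

$$F(t)=\frac{(P_t)_d-t/k}{\kappa}+\sum_{i<d}\frac{2\xi_i(z)}{L_i}\cdot\frac{(P_t)_i-t/k}{\kappa}+\frac{2z}{N}\,t.$$

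Because $t$ is the sum of the coordinates of $P_t$, we have $F(t)=w\cdot P_t$ for a vector $w$ whose coordinates are bounded independently of $N$ and $\Lambda$. Completing the squares gives

$$F(z)-F(t)=Q(t)+R(t),\qquad Q(t)=\sum_{i=1}^{d}\frac{(\xi_i(t)-\xi_i(z))^2}{L_i}. \tag{12}$$

Here $R(t)$ is a bounded deterministic term plus a sum of independent, bounded, centered variables, one for each example between $z$ and $t$.

*The maximum lies near $z$.* Suppose that $r=|t-z|\ge\rho L_0$. Let $i$ be the least index in $\{1,\dots,d-1\}$ with $r\le\rho L_i$, or let $i=d$ if there is none. Then $r\ge\rho L_{i-1}$. Since $z$ is good, $\xi_i$ is affine with slope $\pm1$ between $z$ and $t$. Hence

$$Q(t)\ge r^2/L_i. \tag{13}$$

Put $r_{ij}=2^j\rho L_{i-1}$ for $1\le i\le d$ and $j\ge0$. The quantities $r_{ij}^2/L_i$ are at least $\rho^2\sqrt{\Lambda L_0}$, so for large $N$ they exceed twice the deterministic term in $R$. Kolmogorov's maximal inequality, applied on each side of $z$, gives

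$$\Pr\Big(\max_{|t-z|\le2r_{ij}}|R(t)|\ge\frac{r_{ij}^2}{L_i}\Big)\le\frac{C\,L_i^2}{r_{ij}^3}=\frac{C}{8^j\rho^3\Lambda},$$

with $C$ independent of $\Lambda$. Fix $\Lambda$ so that these bounds sum to at most $1/4$. The same inequality shows that $\max_t|R(t)|>N^{2/3}$ has probability $O(N^{-1/3})$.

Say that $z$ *succeeds* if none of these exceptional events occurs. For large $N$, this has probability at least $1/2$. If $z$ succeeds, apply (12) and (13) with the $j$ for which $r_{ij}\le r<2r_{ij}$. We obtain

$$F(t)<F(z)\quad\text{whenever }|t-z|\ge\rho L_0. \tag{14}$$

*An impurity measure that selects the maximum.* Suppose that $z$ succeeds. We have $L_i=O(N^{2/3})$ for $i<d$, and $F(0)=0$. So (12) gives, uniformly in $t$,

$$F(t)=\frac{z^2-(t-z)^2}{N}+O(N^{2/3}).$$

Since $N/4\le z\le3N/4$, it follows that for large $N$ and all $0\le t\le N$,

$$F(z)-\big(F(N)-F(t)\big)=\frac{z^2+(N-z)^2-(t-z)^2}{N}+O(N^{2/3})\ge\frac N{16}-O(N^{2/3})>0. \tag{15}$$

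The cases $t=0$ and $t=N$ say that $F(z)>F(N)$ and $F(z)>0$.

The inequalities in (14) and the positivity in (15) are strict and finite in number. We can therefore perturb $w$ so that they persist and $F$ has a unique maximizer $\hat t$. By (14), $|\hat t-z|<\rho L_0$, so $\hat t$ is an extreme point.

Now take the concave function $\varphi(p)=-\max(0,w\cdot p)$. By (1),

$$N\,E_\varphi(t)=-\max\big\{0,\ F(N),\ F(t),\ F(N)-F(t)\big\}.$$

By (15), this is minimized only at $\hat t$. Adding a sufficiently small positive multiple of the entropy makes $\varphi$ strictly concave and keeps $\hat t$ as the unique minimizer. Thus $\hat t$ is indispensable.

*Counting.* In expectation, at least $N/6$ good positions succeed. Each lies within $\rho L_0$ of an indispensable extreme point, and each such point accounts for at most $2\rho L_0+1$ positions. The expected number of these points is therefore at least

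$$\frac{N}{6(2\rho L_0+1)}\ge\frac1C\,N^{1-(2/3)^{k-1}}.\qquad\square$$

**Corollary 3.** *For $0<\eta<1/k$, the order $N^{q\alpha_k}$ in Corollary 2 is attained.*

**Proof.** Any $q$ extreme points, in increasing order, form an extreme $q$-split. If there are $V$ extreme points, this gives at least $\max(V-q,0)^q/q!$ extreme splits. Apply Jensen's inequality to the set in Theorem 2. □

## 6. Conclusion

With noisy classes, the boundary point theorem leaves a number of candidates proportional to $N$. We have shown that an optimal cut can be found among an expected $O(N^{1-(2/3)^{k-1}})$ of these points, however the class probabilities vary with the attribute above the noise level. For every number of classes, this order is the best that can be guaranteed by a rule serving all concave impurity measures. For three or more classes, the largest expected number of extreme partitions with $q$ cuts has the order of the $q$th power of this bound. We have not determined the corresponding order for two classes and several cuts, or the dependence of the constants on the noise level.

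## References

Andrews, G.E. (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Transactions of the American Mathematical Society, 106*, 270–279.

Beier, R. & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing, 35*, 855–881.

Devillers, O., Glisse, M., Goaoc, X., & Thomasse, R. (2016). Smoothed complexity of convex hulls by witnesses and collectors. *Journal of Computational Geometry, 7*(2), 101–144.

Elomaa, T. & Rousu, J. (1999). General and efficient multisplitting of numerical attributes. *Machine Learning, 36*, 201–244.

Elomaa, T. & Rousu, J. (2000). Generalizing boundary points. *Proceedings of the Seventeenth National Conference on Artificial Intelligence*.

Elomaa, T. & Rousu, J. (2002). Linear-time preprocessing in optimal numerical range partitioning. *Journal of Intelligent Information Systems, 18*, 55–70.

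Fayyad, U.M. & Irani, K.B. (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning, 8*, 87–102.

Fukuda, T., Morimoto, Y., Morishita, S., & Tokuyama, T. (1996). Constructing efficient decision trees by using optimized numeric association rules. *Proceedings of the 22nd International Conference on Very Large Data Bases* (pp. 146–155).

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift, 24*, 500–518.

Kabluchko, Z., Vysotsky, V., & Zaporozhets, D. (2017). Convex hulls of random walks: Expected number of faces and face probabilities. *Advances in Mathematics, 320*, 595–629.

Kim, J. & Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics, 18*, 191–219.

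Meyer, M. & Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics, 28*, 1083–1104.

Petrov, V.V. (1995). *Limit theorems of probability theory*. Oxford: Clarendon Press.

Pishchagina, L., Romano, G., Fearnhead, P., Runge, V., & Rigaill, G. (2023). Online multivariate changepoint detection: Leveraging links with computational geometry. arXiv:2311.01174.

Preparata, F.P. & Hong, S.J. (1977). Convex hulls of finite sets of points in two and three dimensions. *Communications of the ACM, 20*, 87–93.

Rossellini, R., Barber, R.F., Ren, Z., & Soloff, J.A. (2026). An analysis of binary isotonic regression: Degrees of freedom and implications for calibration. arXiv:2607.27301.

Tatti, N. (2019). Fast likelihood-based change point detection. *Proceedings of ECML PKDD 2019*. arXiv:2301.08892.
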